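# A Short Proof of the Approximation Bounds for Radar Phase Code Design With a Similarity Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper is concerned with the two algorithms of De Maio, De Nicola, Huang, Luo, and Zhang for maximizing a positive semidefinite quadratic form over phase codes close to a reference code. Both algorithms round a Gaussian vector drawn from an optimal solution of a Semidefinite Program (SDP). We give a short proof of their approximation bounds, with unchanged algorithms and constants, for continuous and for finite alphabets. The earlier analyses of such roundings known to us require the joint law of two different entries of the Gaussian vector. The present one needs only the optimality of the SDP solution, the triangle inequality, and one scalar expectation. We also give a non-Gaussian example in which the new argument is exact, while the matrix inequality behind the earlier proofs is false.

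**Index Terms**

Radar Phase Codes, Semidefinite Relaxation, Randomized Rounding, Little Grothendieck Inequality.

## I. Introduction

The design of a constant modulus radar code for detection in colored disturbance leads to an NP-hard quadratic program. In [1], this program is studied under a similarity constraint with a reference code, and two algorithms based on SDP relaxation and randomization are proposed. The main result of [1] (Theorem 4.1, with its finite alphabet counterpart, Theorem 5.1) is that the expected objective value is at least an explicit fraction of the SDP value.

Two techniques are commonly used to prove bounds of this kind. The first computes the correlation between two rounded entries and expands it in a series of positivity preserving terms. It is used in [2] for binary variables, in [3] for complex ones, and in [4], [5] to obtain rank-dependent constants.

The second technique, which gives the shortest earlier proofs we know, is due to Rietz [6]; see also [7]–[9]. It computes, by Gaussian regression or rotation invariance, the correlation between a rounded entry and every other unrounded entry, and then discards a nonnegative residual. This is the route taken in [1]. Both techniques rest on a bivariate Gaussian calculation, and both show that the second moment matrix of the output dominates a multiple of the SDP solution.

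Nevertheless, neither technique uses the fact that the SDP solution is *optimal*. In the present paper we show that this fact makes the bivariate calculation unnecessary. Subtracting a small multiple of the rounded vector from the unrounded one lowers the power of every entry by the same factor. By optimality, the objective must drop by at least that factor. By the triangle inequality, it can do so only if the rounded vector has a large objective value.

Perturbing a maximizer is a classical device. It is the source of the first-order optimality conditions, and it appears in Haagerup's work on the noncommutative Grothendieck inequality [10]. Moreover, the duality proofs of the little Grothendieck inequality (see [11, Sec. 5] for this theorem) also need only scalar Gaussian moments. They bound the maximum over all unimodular vectors, however, whereas here the output of a prescribed rounding must be bounded. We have not found the argument of Section III in the literature.

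The paper is organized as follows. Section II states the problem, and Section III proves the lemma on which everything rests. Sections IV and V deduce the bounds for the continuous and the finite alphabet. Section VI compares the proof with the earlier ones, and Section VII contains the conclusions.

## II. Problem Formulation

Let $\boldsymbol c\in\mathbb C^N$ be the radar code, $\boldsymbol p$ the temporal steering vector, and $\boldsymbol\Sigma$ the positive definite disturbance covariance matrix. In the model of [1], the detection probability increases with $\boldsymbol c^\dagger\boldsymbol R\boldsymbol c$, where[^1] $\boldsymbol R=\boldsymbol\Sigma^{-1}\odot(\boldsymbol p\boldsymbol p^\dagger)^*\succeq0$. From now on, $\boldsymbol R$ is an arbitrary Hermitian positive semidefinite matrix.

Given a phase code $\boldsymbol c_0$ and $\epsilon\in[0,2]$, the design problem is

$$
\begin{aligned}
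\max\quad&\boldsymbol c^\dagger\boldsymbol R\boldsymbol c\\
\text{s.t.}\quad&|\boldsymbol c(k)|=1,\quad|\boldsymbol c(k)-\boldsymbol c_0(k)|\le\epsilon,\qquad k=1,\dots,N,
\end{aligned}\tag{1}
$$

and its relaxation is

$$
\begin{aligned}
\text{(SDP)}\qquad\max\quad&\operatorname{tr}(\boldsymbol R\boldsymbol Z)\\
\text{s.t.}\quad&\boldsymbol Z\succeq0,\quad\boldsymbol Z_{kk}=1,\qquad k=1,\dots,N.
\end{aligned}
$$

We denote by $\hat{\boldsymbol Z}$ any optimal solution of (SDP) and by $v=\operatorname{tr}(\boldsymbol R\hat{\boldsymbol Z})$ the optimal value, which is an upper bound for (1).

[^1]: The symbols $(\cdot)^*$, $(\cdot)^\dagger$, and $\odot$ stand for conjugate, conjugate transpose, and entrywise product. Also, $j=\sqrt{-1}$, $\arg x\in[0,2\pi)$, and $\mathcal N_{\mathbb C}$ is the circular complex normal law.

## III. Rounding an Optimal Solution

In this section, we show that the quality of a rounding is controlled by the correlation of each entry with its own rounded value.

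**Lemma 3.1:** Let $\boldsymbol g$ and $\boldsymbol z$ be random vectors in $\mathbb C^N$ such that $E[\boldsymbol g\boldsymbol g^\dagger]=\hat{\boldsymbol Z}$ and, for some $a\in\mathbb C$,

$$
|\boldsymbol z(k)|=1,\qquad E[\boldsymbol z(k)\boldsymbol g^*(k)]=a,\qquad k=1,\dots,N.
$$

Then $E[\boldsymbol z^\dagger\boldsymbol R\boldsymbol z]\ge|a|^2v$.

*Proof.* Multiplying $\boldsymbol z$ by a constant phase, we may assume $a\ge0$. Set $\|\boldsymbol x\|_R=\sqrt{E[\boldsymbol x^\dagger\boldsymbol R\boldsymbol x]}$. This is the $L^2$ norm of $\boldsymbol R^{1/2}\boldsymbol x$, so it obeys the triangle inequality, and $\|\boldsymbol g\|_R=\sqrt v$.

For $t>0$, every entry of $\boldsymbol x=\boldsymbol g-t\boldsymbol z$ has mean square $P=1-2at+t^2$. Hence $E[\boldsymbol x\boldsymbol x^\dagger]$ is $P$ times a feasible point of (SDP), and $\|\boldsymbol x\|_R^2\le Pv$. Since $\sqrt P\le(1+P)/2$,

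$$
\sqrt v=\|\boldsymbol g\|_R\le t\|\boldsymbol z\|_R+\|\boldsymbol x\|_R\le t\|\boldsymbol z\|_R+\Big(1-at+\frac{t^2}{2}\Big)\sqrt v.\tag{2}
$$

Thus $\|\boldsymbol z\|_R\ge(a-t/2)\sqrt v$, and we let $t\to0$. □

## IV. Continuous Phase Alphabet

Let $\delta_c=2\arccos(1-\epsilon^2/2)$ and $\gamma_k=\arg\boldsymbol c_0(k)-\delta_c/2$. The constraints of (1) confine $\boldsymbol c(k)$ to the arc of the unit circle with phases in $[\gamma_k,\gamma_k+\delta_c]$. The following algorithm therefore returns a feasible code.

**Algorithm I: PCA-SC [1]**

1. Compute $\hat{\boldsymbol Z}$ and set $\boldsymbol y(k)=e^{-j\gamma_k}$.
2. Draw $\boldsymbol\xi$ from $\mathcal N_{\mathbb C}(0,\hat{\boldsymbol Z}\odot\boldsymbol y\boldsymbol y^\dagger)$.
3. Return $\boldsymbol z(k)=\boldsymbol y^*(k)\,\sigma(\boldsymbol\xi(k))$, where $\sigma(x)=e^{j\frac{\delta_c}{2\pi}\arg x}$.

### A. Approximation Bound

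**Theorem 4.1 ([1]):** For every $\boldsymbol R\succeq0$ and $\epsilon\in[0,2]$, the output of Algorithm I satisfies

$$
E[\boldsymbol z^\dagger\boldsymbol R\boldsymbol z]\ge R_c\,v,\qquad R_c=\frac{\pi(1-\cos\delta_c)}{2(2\pi-\delta_c)^2},
$$

where $R_c$ takes its limiting value $\pi/4$ at $\delta_c=2\pi$.

*Proof.* Put $\boldsymbol g(k)=\boldsymbol y^*(k)\boldsymbol\xi(k)$, so that $E[\boldsymbol g\boldsymbol g^\dagger]=\hat{\boldsymbol Z}$ and $\boldsymbol z(k)\boldsymbol g^*(k)=\sigma(\boldsymbol\xi(k))\boldsymbol\xi^*(k)$. Each $\boldsymbol\xi(k)$ is standard complex normal. Its phase $\theta$ is uniform and independent of its modulus, whose mean is $\int_0^\infty2\rho^2e^{-\rho^2}d\rho=\sqrt\pi/2$. Hence Lemma 3.1 applies with

$$
a=\frac{\sqrt\pi}{2}\,E\big[\sigma(e^{j\theta})e^{-j\theta}\big].\tag{3}
$$

For $\delta_c=2\pi$, the expectation in (3) is $1$. Otherwise, it equals

$$
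\frac1{2\pi}\int_0^{2\pi}e^{-j(1-\frac{\delta_c}{2\pi})\theta}\,d\theta=\frac{j(e^{j\delta_c}-1)}{2\pi-\delta_c}.
$$

In both cases $|a|^2=R_c$. □

We remark that the expectation in (3) has modulus at most $1$. Thus $0<R_c\le\pi/4$ for $\delta_c\in(0,2\pi]$, and no monotonicity argument is needed to locate the constant.

## V. Finite Phase Alphabet

In this section, the entries of $\boldsymbol c$ and $\boldsymbol c_0$ in (1) are required to be $M$-th roots of unity, with $M\ge3$. Let

$$
q=\Big\lfloor\frac{M\arccos(1-\epsilon^2/2)}{2\pi}\Big\rfloor,\qquad\beta_k=\frac{M\arg\boldsymbol c_0(k)}{2\pi}-q,\qquad\delta_d=\begin{cases}2q+1,&\epsilon<2,\\M,&\epsilon=2.\end{cases}
$$

Then $1\le\delta_d\le M$, and the admissible values of $\boldsymbol c(k)$ are $e^{j2\pi(\beta_k+m)/M}$, $m=0,\dots,\delta_d-1$.

**Algorithm II: FA-PCA-SC [1]**

Run Algorithm I with $\boldsymbol y(k)=e^{-j2\pi\beta_k/M}$, and with $\sigma$ replaced by

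$$
\mu(x)=e^{j2\pi m/M},\qquad m=\Big\lfloor\frac{\delta_d\arg x}{2\pi}\Big\rfloor.
$$

### A. Approximation Bound

**Theorem 5.1 ([1]):** For every $\boldsymbol R\succeq0$, $M\ge3$, and $\epsilon\in[0,2]$, the output of Algorithm II satisfies

$$
E[\boldsymbol z^\dagger\boldsymbol R\boldsymbol z]\ge R_d\,v,\qquad R_d=\frac{\sin^2(\pi/\delta_d)\,\sin^2(\pi\delta_d/M)}{4\pi\sin^2\big(\pi(\frac1{\delta_d}-\frac1M)\big)},
$$

where $R_d$ takes its limiting value $M^2\sin^2(\pi/M)/(4\pi)$ at $\delta_d=M$.

*Proof.* As before, Lemma 3.1 applies with $a$ given by (3), now with $\mu$ in place of $\sigma$. Write $\theta=2\pi m/\delta_d+\varphi$, where $m$ is uniform on $\{0,\dots,\delta_d-1\}$ and $\varphi$ is independent of $m$ and uniform on $[0,2\pi/\delta_d)$. Then

$$
\big|E[\mu(e^{j\theta})e^{-j\theta}]\big|=\big|E[e^{-j\varphi}]\big|\cdot\Big|E\big[e^{-j2\pi m(\frac1{\delta_d}-\frac1M)}\big]\Big|=\frac{\sin(\pi/\delta_d)}{\pi/\delta_d}\cdot\frac{\sin(\pi\delta_d/M)}{\delta_d\sin\big(\pi(\frac1{\delta_d}-\frac1M)\big)}.\tag{4}
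$$

The last factor comes from a geometric sum, and is to be read as $1$ when $\delta_d=M$. Squaring and multiplying by $\pi/4$ gives $|a|^2=R_d$. □

We remark that the last factor in (4) is at most $1$ and that $\sin x/x$ decreases on $(0,\pi]$. Hence $0<R_d\le M^2\sin^2(\pi/M)/(4\pi)$ for $1<\delta_d\le M$. This range and the one for $R_c$ are the facts for which [1] uses its two appendices.

## VI. Comparison With Earlier Proofs

The proofs of the two theorems are complete, and this section only examines what has been simplified. In our notation, the most economical form of Rietz's method has three steps:

1. evaluate the scalar $a$;
2. use the joint Gaussian law of $\boldsymbol g(k)$ and $\boldsymbol g(l)$ to prove
$$E[\boldsymbol z(k)\boldsymbol g^*(l)]=a\hat{\boldsymbol Z}_{kl}\quad\text{for all }k,l;\tag{5}$$
3. expand the second moment of $\boldsymbol z-a\boldsymbol g$, obtain
$$E[\boldsymbol z\boldsymbol z^\dagger]\succeq|a|^2\hat{\boldsymbol Z},\tag{6}$$
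and take the trace against $\boldsymbol R$.

The present proof keeps the first step, omits the second, and replaces the third with the single line (2). It uses only the diagonal of (5), which is the definition of $a$. No series expansion, SDP duality, or property of jointly Gaussian variables enters in its place.

The following example shows that (5) and (6) are not implicit in our argument. Let

$$
\boldsymbol u_1=\tfrac15[3,4,-4,-3]^T,\qquad\boldsymbol u_2=\tfrac15[4,3,3,4]^T,\qquad\boldsymbol R=\hat{\boldsymbol Z}=\boldsymbol u_1\boldsymbol u_1^T+\boldsymbol u_2\boldsymbol u_2^T.
$$

The two vectors are orthogonal with squared norm $2$, and $\hat{\boldsymbol Z}$ has unit diagonal. Since $\boldsymbol R\preceq2\boldsymbol I$ and $\operatorname{tr}(\boldsymbol R\hat{\boldsymbol Z})=8$, the matrix $\hat{\boldsymbol Z}$ is optimal and $v=8$.

Take $\boldsymbol g=\sqrt2e^{j\theta}\boldsymbol u_i$, with $\theta$ uniform on $[0,2\pi)$ and $i$ independent and uniform on $\{1,2\}$. Let $\boldsymbol z(k)=\boldsymbol g(k)/|\boldsymbol g(k)|$. Lemma 3.1 applies with $a=7\sqrt2/10$ and holds with equality, because

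$$
\boldsymbol z^\dagger\boldsymbol R\boldsymbol z=(14/5)^2=a^2v.
$$

On the other hand, $\boldsymbol b=[1,-1,0,0]^T$ always satisfies $\boldsymbol b^\dagger\boldsymbol z=0$, whereas $\boldsymbol b^\dagger\hat{\boldsymbol Z}\boldsymbol b=2/25$. Hence (5) fails, and (6) fails even if $|a|^2$ is replaced by any positive constant.

Conversely, in the Gaussian case Rietz's method yields (6) for every feasible matrix, optimal or not. That statement is not part of Theorems 4.1 and 5.1, and Lemma 3.1 does not give it.

Our argument does tolerate an inexact SDP solution. Suppose that $\hat{\boldsymbol Z}$ is only feasible, with $\operatorname{tr}(\boldsymbol R\hat{\boldsymbol Z})=(1-\tau)^2v$ and $0<\tau\le1$. The left side of (2) then becomes $(1-\tau)\sqrt v$, and the choice $t=\sqrt{2\tau}$ gives $\|\boldsymbol z\|_R\ge(|a|-\sqrt{2\tau})\sqrt v$.

## VII. Conclusions

In this paper, we have reproved the approximation bounds of [1] for positive semidefinite objectives, with the original algorithms and constants and over the whole range of the similarity parameter. Once the optimality of the SDP solution is exploited, each bound follows from the triangle inequality and an average over a single phase.

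Since Lemma 3.1 makes no Gaussian assumption, a possible direction for future work is the search for randomizations with the same second moment matrix and a larger correlation $a$.
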